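# A Square-Root Law for Safe Policy Deployments in Linear Constrained MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Episode-wise safe reinforcement learning relies on a safe policy with margin $\xi$, which may be a human operator or another costly black box. We ask how many episodes must involve this policy in a linear constrained Markov decision process (CMDP) with dimension $d$ and horizon $H$. For a fixed initial state, Kitamura et al. use $\widetilde O(d^3H^4\xi^{-2})$ such deployments. We prove that with $M$ distinct initial states, arriving in an arbitrary fixed order, the optimal number is $\min\{\sqrt M\xi^{-1},\xi^{-2}\}$, up to logarithms and polynomial factors in $d$ and $H$, provided $d\gtrsim\ln M$. For a fixed initial state, it lies between $\Omega(dH^2\xi^{-1})$ and $\widetilde O(dH^4\xi^{-1})$. The upper bounds are attained in polynomial time. A second constraint or an unknown margin forces $\Omega(H^2\xi^{-2})$ deployments, even from one initial state.

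## 1 Introduction

An agent that must satisfy a constraint in every episode needs help at the start. The usual help is a policy $\pi^{\rm sf}$ whose expected utility exceeds the threshold by a margin $\xi$ [2, 3]. When $\pi^{\rm sf}$ is a pilot or a plant operator, the agent can sample its actions but cannot copy it. The number of episodes that need its presence is then a main cost of learning.

Kitamura et al. [1] put this number at the center of their algorithm for linear CMDPs. They use $\pi^{\rm sf}$ only by running it, and they bound its deployments by $\widetilde O(d^3H^4\xi^{-2})$. They assume a fixed initial state, one constraint, and a known margin. They leave the removal of the first two assumptions open and treat the third as a convenience.

The rate $\xi^{-2}$ looks natural, since estimating a value to accuracy $\xi$ takes that many episodes. It also appears in the imitation of arbitrary experts in linear MDPs [4] and in a regret lower bound for safe bandits [5]. But regret can be incurred without calling $\pi^{\rm sf}$, so the following question is not settled by these results:

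> *How many deployments of the safe policy does a linear CMDP require, and how does the answer change when the initial state varies?*

**Contributions.** Our main result is a **square-root law**: with $M\lesssim\xi^{-2}$ initial states, about $\sqrt M/\xi$ deployments are necessary (Theorem 2) and sufficient (Theorem 5). Thus the exponent in [1] can be halved in the setting of that paper, and it is the right exponent for unrestricted initial states. For $M=1$, the dependence on $d$ drops from cubic to linear, which is optimal (Theorem 3). The other two assumptions are also essential: without either one, $\xi^{-2}$ deployments are necessary (Theorem 4).

The upper bound comes from **S**quared-**W**idth **Im**itation (SWIM). It certifies its policy without estimating any value to accuracy $\xi$, because its loss relative to $\pi^{\rm sf}$ is a product of two estimation errors. Section 2 develops this idea for one decision, and Section 3 treats CMDPs. Appendix A discusses earlier work and the ideas we borrow.

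**Table 1.** Deployments of $\pi^{\rm sf}$. The theorems state the parameter ranges.

| Setting | Source | Upper bound | Lower bound |
|---|---|---|---|
| $M=1$ | [1]† | $\widetilde O(d^3H^4\xi^{-2})$ | |
| $M=1$, discounted, in expectation | [4] | $\widetilde O(dH^4\xi^{-2})$ | |
| $M=1$ | Theorems 3, 5 | $\widetilde O(dH^4\xi^{-1})$ | $\Omega(dH^2\xi^{-1})$ |
| $d\le M\lesssim dH^2\xi^{-2}$ | Theorems 2, 5 | $\widetilde O(dH^4\sqrt{dM}\,\xi^{-1})$ | $\Omega(H\sqrt{dM}\,\xi^{-1})$ |
| $M=1$, two constraints or unknown $\xi$ | Theorem 4 | | $\Omega(H^2\xi^{-2})$ |

† The deployment trigger of [1] needs a small repair. Appendix F gives a three-state example on which it causes linear regret.

**Mathematical notations.** We write $\|x\|_\Lambda=\sqrt{x^\top\Lambda x}$. The letter $c$ denotes a sufficiently small absolute constant. For $K$ episodes, failure probability $\delta$, and $\xi\le H$, set
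$$\iota=2\ln\frac{300dH^2K}{\xi\delta},\qquad D=\min\{M,d\}.$$
The notation $\widetilde O$ hides powers of $\iota$.

## 2 Warm Up: Handing Over a Single Decision

Consider a linear bandit whose contexts $s^{(1)},\dots,s^{(K)}$ are fixed in advance and revealed one at a time. They take at most $M\le K$ distinct values. Each action $a$ in a finite set $\mathcal A$ has a known feature $x=\phi(s,a)\in\mathbb R^d$ with $\|x\|\le1$. Playing it returns a utility $y\in[0,H]$ with conditional mean $\vartheta^\top x$, where $\vartheta$ is unknown and $\|\vartheta\|\le H\sqrt d$.

**Definition 1 (Deployment).** After seeing $s^{(k)}$, the agent declares episode $k$ either a *deployment* or *autonomous*. In a deployment, it receives a suggestion drawn from $\pi^{\rm sf}(\cdot\mid s^{(k)})$, which it may follow or override. It has no other access to $\pi^{\rm sf}$. An episode is *safe* if the decision rule used in it has expected utility at least $b$. The agent is *$\delta$-safe* if, on every instance, all episodes are safe with probability (w.p.) at least $1-\delta$. We write $N$ for the number of deployments.

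**Assumption 1 (Margin).** At every $s^{(k)}$, the expected utility of $\pi^{\rm sf}$ is at least $b+\xi$. The agent knows $b$, $\xi$, and $M$.

If $M$ is unknown, group the contexts by first appearance into blocks of sizes $1,2,4,\dots$, and run one copy of the algorithm per block. The bounds keep their order.

### 2.1 Technical Challenge: Beating the Sampling Error

Let $m$ be the mean feature of $\pi^{\rm sf}$ at a context, and let $\hat m$ be the average of $n$ suggestions. Copying $\hat m$ can lose order $n^{-1/2}$ in utility. So can acting greedily on an estimate $\hat\vartheta$. We use both estimates, and solve
$$z\in\arg\max_{z'\in\operatorname{conv}\phi(s,\mathcal A)}\ \hat\vartheta^\top z'-\omega(z'-\hat m),\tag{1}$$
where the norm $\omega$ is a confidence width.

**Lemma 1 (Product of errors).** If $|(\hat\vartheta-\vartheta)^\top x|\le\omega(x)$ for all $x\in\mathbb R^d$, then $\vartheta^\top z\ge\vartheta^\top m-2\omega(m-\hat m)$ for every $m\in\operatorname{conv}\phi(s,\mathcal A)$.

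Both $\omega$ and $m-\hat m$ shrink like $n^{-1/2}$, so the loss is of order $1/n$. With $M$ contexts, $\omega$ uses all $N$ deployments, while $\hat m$ uses $N/M$. The product is then $\sqrt M/N$, which suggests the square-root law.

The remaining obstacle is an uncertain action that $\pi^{\rm sf}$ takes too rarely to be seen. Ruling this out by observation costs $1/\xi$ suggestions per context. The agent avoids that cost by probing uncertain actions itself.

### 2.2 Algorithm and Analysis

Over all past episodes of Algorithm 1, at all contexts, let
$$\Lambda_1=I+\sum xx^\top,\qquad\hat\vartheta=\Lambda_1^{-1}\sum xy,\qquad\omega(x)=2H\sqrt{d\iota}\,\|x\|_{\Lambda_1^{-1}}.$$
At context $s$, let $x^\circ$ be an action maximizing $\hat\vartheta^\top x-\omega(x)$. Call an action $x$ *plausible* if $\hat\vartheta^\top x+\omega(x)\ge\hat\vartheta^\top x^\circ-\omega(x^\circ)$.

**Algorithm 1 (One-step handover).** Set $\tau=\max\{\xi,dH/\sqrt M\}$ and $n_1=\lceil200\tau\iota/\xi\rceil$. Each context $s$ runs the following steps, advancing by one deployment whenever it appears.

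1. While the widest plausible action $x^+$ has $\omega(x^+)>\tau$, play $x^+$ w.p. $\xi/(4\omega(x^+))$, and otherwise follow the suggestion.
2. Freeze the plausible set and $x^\circ$. From now on, follow plausible suggestions and replace the others by $x^\circ$.
3. Run batches of $n_1$ deployments until the batch average of $\omega(x)^2$ is at most $\xi\tau$. Each played action is measured with the width in force when it is played.
4. Freeze a copy of $(\hat\vartheta,\omega)$. Let $\hat m$ average the features played in $n_1$ further deployments. Return an action distribution $p_s$ whose mean feature $z_s$ solves (1).

**Theorem 1.** W.p. at least $1-5Ke^{-\iota}$, every deployment of Algorithm 1 is safe, every returned $z_s$ satisfies $\vartheta^\top z_s\ge b+\xi/2$, and $N=\widetilde O(dH\sqrt M\xi^{-1}+M)$.

Appendix C proves Lemma 1 and Theorem 1.

## 3 Safe Policy Deployments in Linear Constrained MDP

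We now consider a finite state space $\mathcal S$ of arbitrary size, a horizon $H\ge2$, unknown transitions $P_h$, and known utilities $u_h\in[0,1]$. Let $V_h^\pi(s)$ be the expected utility that $\pi$ collects from step $h$ onward. Rewards play no role until Remark 2.

**Assumption 2 (Linear MDP [6]).** We have $P_h(s'\mid s,a)=\mu_h(s')^\top\phi(s,a)$ and $u_h=\phi^\top\theta_h^u$. Moreover, $\|\phi\|\le1$, $\|\theta^u_h\|\le\sqrt d$, and $\mu_h^\top V:=\sum_{s'}\mu_h(s')V(s')$ has norm at most $\sqrt d\|V\|_\infty$.

**Learning setup.** Episode $k$ starts at $s^{(k)}$, and Definition 1 and Assumption 1 apply to the total utility. A deployment supplies a suggestion at every step. The policy $\pi^{\rm sf}$ is an arbitrary stochastic Markov policy.

### 3.1 Lower Bounds

The following bounds use two actions and hold for every $\delta$-safe agent with $\delta\le1/8$, once $K$ is large enough. The agent may use history-dependent policies and may know the sequence of initial states. The proofs are in Appendix E.

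**Theorem 2 (Many initial states).** If $d\ge5+32\ln M$ and $\xi\le cH\sqrt{D/M}$, then on some instance
$$\mathbb EN=\Omega\big(H\sqrt{DM}\,\xi^{-1}\big).$$

To see why, take $H=2$ and $M\ge d$. At any one initial state, the even mixture of the actions might be slightly unsafe, with one action better by $\Delta$. The safe policy then leans toward that action by only $\xi/\Delta$. Detecting the lean takes $\Delta^2/\xi^2$ suggestions at that state, and detecting the gap takes $d/\Delta^2$ episodes in total. Balancing $M\Delta^2/\xi^2$ against $d/\Delta^2$ gives the bound. At the largest admissible $M$, it equals $\Omega(dH^2\xi^{-2})$, provided $d\gtrsim\ln(H/\xi)$.

**Theorem 3 (Fixed initial state).** If $M=1$, $d\ge5$, $H\ge3$, and $\xi\le cH$, then on some instance $\mathbb EN=\Omega(dH^2\xi^{-1})$.

**Theorem 4 (Two constraints or unknown margin).** Let $M=1$, $d\ge4$, and $\xi\le cH$. In each of the following cases, some instance with margin $\xi$ has $\mathbb EN=\Omega(H^2\xi^{-2})$.

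1. There are two constraints, and $\pi^{\rm sf}$ satisfies both with the known margin $\xi$.
2. There is one constraint, and the agent must be $\delta$-safe for every positive margin without being told its value.

### 3.2 Technical Challenge: Imitation at Unseen States

Choosing the first action and then following $\pi^{\rm sf}$ is a linear bandit with $\vartheta=\theta_1^u+\mu_1^\top V_2^{\pi^{\rm sf}}$. Algorithm 1 therefore handles step 1. The later steps raise three difficulties.

First, their states may never repeat, so there is no $\hat m$ for (1). We instead match features on average, by online gradient ascent within a confidence ellipsoid.

Second, subtracting the width, as in ordinary pessimism, costs $n^{-1/2}$. We subtract the **squared width**, which costs $1/n$ and pays for the variance of the gradient steps. The same penalty controls how estimation errors propagate through the horizon.

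Third, we must certify that $\pi^{\rm sf}$ rarely meets large widths, with fewer than $1/\xi$ episodes per initial state. We use the fact that the expected squared width is a nonnegative linear function of the first feature.

### 3.3 Algorithm and Analysis

Let $\pi^s$ play $p_s$ at step 1 and follow $\pi^{\rm sf}$ afterward. A *sweep* for $s$ consists of $H-1$ deployments of $\pi^s$, one for each $h\in\{2,\dots,H\}$. From the deployment for $h$, we keep only $(s_h,a_h,s_{h+1})$.

A shared *pool* stores completed sweeps. Its $i$-th sweep has first-step mean feature $z_i$, step-$h$ feature $\phi_{h,i}$, and successor $s'_{h,i}$. Define
$$\Lambda_h=\frac Id+\sum_i\phi_{h,i}\phi_{h,i}^\top,\qquad\beta_h=\|\phi\|_{\Lambda_h^{-1}},$$
$$\operatorname{cert}(z)=\max\Big\{z^\top\nu:\ \|\nu\|\le H\sqrt d,\ \sum_i|z_i^\top\nu|\le B\Big\}.$$

**Algorithm 2 (SWIM).** Set
$$\gamma=\frac{\sqrt{D/M}}H,\qquad B=\frac{6dH\iota}\gamma,\qquad\varepsilon=\frac\xi{10^4H\iota},\qquad n_2=\Big\lceil\frac{1152\gamma dH^4\iota^2}\xi\Big\rceil.$$
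Each initial state $s$ advances through the following steps in its own episodes.

1. Run Algorithm 1 on the first action, following $\pi^{\rm sf}$ afterward. Obtain $p_s$ and $z_s$.
2. While $\operatorname{cert}(z_s)>\varepsilon$, perform a sweep and add it to the pool when it is complete.
3. Copy the pool. Perform $n_2$ *fresh* sweeps, which are not pooled.
4. Build $\hat\pi^s$ from the copy and the fresh sweeps (Definition 2). Use it autonomously in all later episodes from $s$.

#### 3.3.1 Certifying Small Widths

For a given pool, let
$$U(s)=\sum_{h=2}^H\mathbb E_{\pi^s}\min\{\beta_h(s_h,a_h)^2/\gamma,\,1\}.$$

**Lemma 2 (Certificate).** Step 2 starts $\widetilde O(M+DB/\varepsilon)$ sweeps in total. W.p. at least $1-e^{-\iota}$, every pool copied in Step 3 satisfies $U(s)\le\varepsilon$.

#### 3.3.2 Imitation at a Fast Rate

We add a fictitious action $\bot$ with feature $0$, which stands for giving up all remaining utility. Set $R^2=16\gamma dH^3\iota$ and $\eta_h=12H(1+1/H)^h-8H-4$.

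**Definition 2 (Squared-width policy).** Start from $\psi_{H+1}\equiv0$, $\hat\theta_{H+1}=0$, and $\Gamma_{H+1}=0$. For $h=H,\dots,2$, set
$$T_h=\Lambda_h^{-1}\sum_i\phi_{h,i}\psi_{h+1}(s'_{h,i})^\top,\qquad\hat\theta_h=\theta_h^u+T_h\hat\theta_{h+1},\qquad\Gamma_h=(\gamma\Lambda_h)^{-1}+T_h\Gamma_{h+1}T_h^\top.$$
Let $q_h=\|\phi\|^2_{\Gamma_h}$, $\bar\phi=\phi\,\mathbf 1\{q_h\le1\}$, and $\mathcal W_h=\{w:\|w-\hat\theta_h\|_{\Gamma_h^{-1}}\le R\}$. Starting from $w_1=\hat\theta_h$, process the fresh step-$h$ pairs $(\tilde s_t,\tilde a_t)$, $t\le n_2$, by
$$\begin{aligned}
\alpha_t(s')&\in\arg\max\{w_t^\top\phi(s',a)-\eta_hq_h(s',a):\ a\in\mathcal A\cup\{\bot\},\ q_h(s',a)\le1\},\\
g_t&=\bar\phi(\tilde s_t,\tilde a_t)-\phi(\tilde s_t,\alpha_t(\tilde s_t)),\\
w_{t+1}&=\Pi\big(w_t+\Gamma_hg_t\mathbf 1\{\|g_t\|_{\Gamma_h}\le R\}\big).
\end{aligned}$$
Here $\Pi$ projects onto $\mathcal W_h$ in the norm $\|\cdot\|_{\Gamma_h^{-1}}$. Finally, set $\psi_h(s')=n_2^{-1}\sum_t\phi(s',\alpha_t(s'))$.

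The Markov policy $\hat\pi^s$ plays $p_s$ at step 1. At step $h\ge2$, it draws $t$ uniformly and plays that step's $\alpha_t(s_h)$, replacing $\bot$ by a fixed real action.

**Lemma 3 (Fast imitation).** Fix $p_s$ and the pooled state-action pairs. Suppose that their successors and the fresh pairs are drawn independently from their respective laws. Then w.p. at least $1-5He^{-\iota/2}$,
$$V_1^{\pi^s}(s)-V_1^{\hat\pi^s}(s)\le825H\iota\,U(s)+\frac{96\gamma dH^4\iota^2}{n_2}+25H^2e^{-\iota/2}.$$

The pool has a shared cost proportional to $1/\gamma$, and each initial state has a private cost proportional to $\gamma$. Our choice of $\gamma$ balances the two.

**Theorem 5 (Upper bound).** W.p. at least $1-\delta$, every episode of SWIM is safe, every returned policy has $V_1^{\hat\pi^s}(s)\ge b+\xi/4$, and
$$N=\widetilde O\big(dH^4\sqrt{DM}\,\xi^{-1}+HM\big).$$

**Remark 1 (Tightness).** For $M=1$, Theorems 3 and 5 agree in $d$ and $\xi$. No override is needed in this case, since we can prepend a step with a single action. In the range of Theorem 2, the term $HM$ is dominated, and the bounds agree in $M$ and $\xi$. For larger $M$, standard pessimism needs only $\widetilde O(d^3H^4\xi^{-2})$ deployments (Appendix D.4). This gives the rate in the abstract.

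**Remark 2 (Regret and computation).** Any episode-wise safe learner can take over at $s$, with the explicit policy $\hat\pi^s$ as its safe policy and margin $\xi/4$. The deployments add at most $HN$ to its regret. SWIM uses matrix operations and second-order cone programs of size polynomial in $d,H,|\mathcal A|$, and $N$. It never enumerates states.

## 4 Conclusion

We determined how the number of safe policy deployments in a linear CMDP depends on the margin and on the number of initial states. The rate $\xi^{-2}$ of [1] improves to $\xi^{-1}$ under the assumptions of that paper. It cannot improve with unrestricted initial states, two constraints, or an unknown margin.

**Limitation and future work.** Up to logarithms, our bounds differ by $H^2$ when $M=1$ and by $dH^3$ in the range of Theorem 2. Theorem 5 also needs the initial states to be fixed in advance. An adversary that reacts to past transitions would break the independence used in Lemma 3.

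## References

[1] T. Kitamura, A. Ghosh, T. Kozuno, W. Kumagai, K. Kasaura, K. Hoshino, Y. Hosoe, Y. Matsuo. Provably efficient RL under episode-wise safety in constrained MDPs with linear function approximation. NeurIPS, 2025.

[2] T. Liu, R. Zhou, D. Kalathil, P. R. Kumar, C. Tian. Learning policies with zero or bounded constraint violation for constrained MDPs. NeurIPS, 2021.

[3] A. Bura et al. DOPE: Doubly optimistic and pessimistic exploration for safe reinforcement learning. NeurIPS, 2022.

[4] A. Moulin, G. Neu, L. Viano. Inverse Q-learning done right: Offline imitation learning in $Q^\pi$-realizable MDPs. NeurIPS, 2025.

[5] A. Pacchiano, M. Ghavamzadeh, P. Bartlett, H. Jiang. Stochastic bandits with linear constraints. AISTATS, 2021.

[6] C. Jin, Z. Yang, Z. Wang, M. Jordan. Provably efficient reinforcement learning with linear function approximation. COLT, 2020.

[7] A. Kazerouni, M. Ghavamzadeh, Y. Abbasi-Yadkori, B. Van Roy. Conservative contextual linear bandits. NeurIPS, 2017.

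[8] D. Li, R. Huang, C. Shen, J. Yang. Near-optimal conservative exploration in reinforcement learning under episode-wise constraints. ICML, 2023.

[9] Q. Zuo, F. E. Stradi. Toward optimal regret in adversarial MDPs with stochastic hard constraints. arXiv:2610.12153, 2026.

[10] N. Rajaraman, L. Yang, J. Jiao, K. Ramchandran. Toward the fundamental limits of imitation learning. NeurIPS, 2020.

[11] N. Rajaraman et al. On the value of interaction and function approximation in imitation learning. NeurIPS, 2021.

[12] N. Joshi et al. Learning to answer from correct demonstrations. arXiv:2510.15464, 2025.

[13] L. Viano, S. Skoulakis, V. Cevher. Imitation learning in discounted linear MDPs without exploration assumptions. ICML, 2024.

[14] M. Petrik, M. Ghavamzadeh, Y. Chow. Safe policy improvement by minimizing robust baseline regret. NeurIPS, 2016.

[15] C.-A. Cheng, T. Xie, N. Jiang, A. Agarwal. Adversarially trained actor critic for offline reinforcement learning. ICML, 2022.

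[16] U. Syed, R. Schapire. A game-theoretic approach to apprenticeship learning. NeurIPS, 2007.

[17] A. Cassel, A. Rosenberg. Warm-up free policy optimization: Improved regret in linear Markov decision processes. NeurIPS, 2024.

[18] D. Russo, B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. NeurIPS, 2013.

[19] Q. Liu, A. Chung, C. Szepesvári, C. Jin. When is partially observable reinforcement learning not scary? COLT, 2022.

[20] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Annals of Probability, 1994.

[21] S. Smale, D.-X. Zhou. Learning theory estimates via integral operators and their approximations. Constructive Approximation, 2007.

[22] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.

[23] Y. Jin, Z. Yang, Z. Wang. Is pessimism provably efficient for offline RL? arXiv:2012.15085; ICML, 2021.

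## A Related Work

**Safe exploration.** Besides [1], Kazerouni et al. [7] bound baseline plays by the inverse square of the margin, under a cumulative constraint. Li et al. [8] learn a tabular baseline from offline data, and they mix a baseline with other policies at a single step. The lower bounds in [5, 9] concern regret. They do not force calls to a black-box policy.

**Imitation.** Rates of order $1/n$ are known in expectation for tabular MDPs [10], and for deterministic linear experts [11] and optimal demonstrators [12]. In linear MDPs, Viano et al. [13] obtain such a rate under extra assumptions, while the bound in [4] for arbitrary experts is of order $n^{-1/2}$. These works do not know the reward. We know the utility, and we need a high-probability guarantee for an arbitrary expert at every initial state.

**Borrowed ideas.** Problem (1) applies pessimism relative to a baseline [14, 15]. Scaling a probe by the ratio of margin to width is standard in safe bandits [5]. Online feature matching comes from apprenticeship learning [16]; see also [4, 12]. The action $\bot$ resembles feature contraction [17]. Lemma 7 is the binning argument of [18] in the $\ell_1$ form of [19]. Theorem 3 adapts the missing-mass construction of [10].

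## B Useful Lemmas

Write $\mathbb E_t$ for expectation conditional on the history before time $t$.

**Lemma 4.** For adapted sequences, each statement holds w.p. at least $1-e^{-\iota}$, simultaneously for all partial sums.

1. If $X_t\in[0,L]$, then $\sum\mathbb E_tX_t\le2\sum X_t+2L\iota$.
2. If $|Z_t|\le L$, then $\sum\mathbb E_tZ_t\le\sum Z_t+L^{-1}\sum\mathbb E_tZ_t^2+L\iota$.

*Proof.* Use $e^{-x}\le1-x/2$ on $[0,1]$ and $e^{-x}\le1-x+x^2$ on $[-1,1]$. Then apply Ville's inequality to the resulting exponential supermartingales. ∎

**Lemma 5 ([20, Theorem 3.5]; [21, Lemma 2]).** For independent Euclidean vectors, each statement holds w.p. at least $1-2e^{-\iota}$.

1. If $\mathbb EX_i=0$ and $\|X_i\|\le L_i$, then $\|\sum X_i\|\le\sqrt{2\iota\sum L_i^2}$.
2. If $X_1,\dots,X_n$ are i.i.d. with norm at most $L$, then $\|n^{-1}\sum X_i-\mathbb EX_1\|\le2L\iota/n+\sqrt{2\iota\,\mathbb E\|X_1\|^2/n}$.

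**Lemma 6 ([22, Lemma 11 and Theorem 2]).** Let $\|x_t\|\le1$ for $t\le K$, and let $W_t=\lambda I+\sum_{i<t}x_ix_i^\top$.

1. If $\lambda\ge1/d$, then $\sum_t\min\{1,\|x_t\|^2_{W_t^{-1}}\}\le2d\ln(1+K)\le2d\iota$.
2. If $\lambda=1$ and the noise is conditionally $\frac H2$-sub-Gaussian, then w.p. at least $1-e^{-\iota}$ all ridge estimates satisfy $\|\hat\vartheta_t-\vartheta\|_{W_t}\le\frac H2\sqrt{2\iota+d\ln(1+K)}+\|\vartheta\|$.

**Lemma 7.** Let $z_1,\dots,z_T$, with $T\le K$, have norm at most $1$ and span at most $D$ dimensions. Call $t$ *new* if some $\nu$ satisfies $\|\nu\|\le L$, $\sum_{i<t}|z_i^\top\nu|\le B$, and $z_t^\top\nu>\varepsilon$. At most $3D\lceil B/\varepsilon\rceil\ln(1+KL^2/\varepsilon^2)$ indices are new.

*Proof.* Insert the new indices in order into $\lceil B/\varepsilon\rceil$ bins. For $t$ with witness $\nu$, some bin has $\sum_{i\in\rm bin}|z_i^\top\nu|\le\varepsilon$. Put $t$ there.

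Before the insertion, $W=(\varepsilon/L)^2I+\sum_{i\in\rm bin}z_iz_i^\top$ satisfies $\|\nu\|_W^2\le2\varepsilon^2$. Hence $\|z_t\|^2_{W^{-1}}>1/2$, and the insertion multiplies $\det W$ by more than $3/2$. The total growth factor of each determinant is at most $(1+KL^2/\varepsilon^2)^D$. ∎

## C Deployment Analysis (Linear Bandit)

**Proof of Lemma 1.** By the confidence bound and the optimality of $z$,
$$\vartheta^\top(z-\hat m)\ge\hat\vartheta^\top(z-\hat m)-\omega(z-\hat m)\ge\hat\vartheta^\top(m-\hat m)-\omega(m-\hat m)\ge\vartheta^\top(m-\hat m)-2\omega(m-\hat m).\quad∎$$

**Proof of Theorem 1.** Lemma 6(2) gives $|(\hat\vartheta-\vartheta)^\top x|\le\omega(x)$ at all times. Widths never increase. By Lemma 6(1), the played actions satisfy
$$\sum\omega(x)^2\le8d^2H^2\iota^2.\tag{2}$$

*Safety.* The best action $x^*$ is plausible and has utility at least $b+\xi$. Since $x^+$ is the widest plausible action,
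$$\vartheta^\top x^+\ge\hat\vartheta^\top x^*-\omega(x^*)-2\omega(x^+)\ge b+\xi-4\omega(x^+).$$
Thus Step 1 is safe. An implausible action is worse than $x^\circ$, so the rule of Step 2 has a mean feature $m$ with $\vartheta^\top m\ge b+\xi$. It plays only actions of width at most $\tau$.

*Accuracy.* Apply Lemma 4(1), with $L=\tau^2$, to each of the at most $K$ batches. After a batch passes, the frozen width satisfies
$$\mathbb E\,\omega(x)^2\le2\xi\tau+2\tau^2\iota/n_1\le3\xi\tau$$
under the rule of Step 2. The features in Step 4 are fresh i.i.d. draws from that rule. Lemma 5(2) gives
$$\omega(\hat m-m)\le2\tau\iota/n_1+\sqrt{6\xi\tau\iota/n_1}\le\xi/4,$$
and Lemma 1 yields $\vartheta^\top z_s\ge b+\xi/2$.

*Count.* In every episode of Step 1, the conditional mean of $\omega(x)^2$ is at least $\xi\tau/4$. By (2) and Lemma 4(1) with $L=4dH^2\iota$, there are at most $96d^2H^2\iota^2/(\xi\tau)$ such episodes. By (2), failed batches contain at most $8d^2H^2\iota^2/(\xi\tau)$ episodes. At most $2Mn_1$ other deployments remain. Substituting $\tau$ and $n_1$ gives the bound on $N$.

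The total failure probability is at most $(2+K+2M)e^{-\iota}\le5Ke^{-\iota}$. ∎

## D Deployment Analysis (Linear CMDP)

Algorithm 1 uses only its own episodes, and $\operatorname{cert}$ depends only on the vectors $z_i$. The run of Algorithm 1 and the fixed sequence of initial states therefore determine the whole schedule. We condition on that run. All episodes in sweeps are then independent.

### D.1 Proof of Lemma 2

Let $f_h^i=\min\{\beta_h^2/\gamma,1\}$ be computed from the first $i-1$ pooled sweeps. Define
$$W^i(s')=\mathbb E_{\pi^{\rm sf}}\Big[\sum_{h\ge2}f_h^i(s_h,a_h)\,\Big|\,s_2=s'\Big],\qquad\nu_i=\mu_1^\top W^i.$$
Then $\|\nu_i\|\le H\sqrt d$, and $U(s)=z_s^\top\nu_i$ for this pool.

Let $X_i\in[0,H]$ be the sum of $f_h^i$ over the pairs kept in sweep $i$. Its conditional mean is $z_i^\top\nu_i$. Since $\gamma\le1$, Lemma 6(1) gives $\sum X_i\le2dH\iota/\gamma$. Lemma 4(1) then gives $\sum_iz_i^\top\nu_i\le B$ w.p. at least $1-e^{-\iota}$.

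For $j<i$, monotonicity of the widths gives $0\le z_j^\top\nu_i\le z_j^\top\nu_j$. So $\nu_i$ is feasible in the definition of $\operatorname{cert}$, and $U(s)\le\operatorname{cert}(z_s)\le\varepsilon$ when the pool is copied.

For the count, apply Lemma 7 with $L=H\sqrt d$. Since $\operatorname{cert}$ never increases, a sweep that is not new at its completion is the last one started in Step 2 for its initial state. The same is true of an unfinished sweep. These account for at most $M$ further sweeps. ∎

### D.2 Proof of Lemma 3

Let $\rho_h$ be the law of $(s_h,a_h)$ under $\pi^s$, and write $n=n_2$. Define
$$V_{H+1}=0,\qquad\theta_h=\theta_h^u+\mu_h^\top V_{h+1},\qquad V_h=\theta_h^\top\psi_h,$$
with $\theta_{H+1}=0$. These are the values of the learned policy when $\bot$ ends the episode. Utilities are nonnegative, so induction gives $0\le\theta_h^\top\phi\le H$ and $0\le V_h\le V_h^{\hat\pi^s}$. Telescoping $\theta_h^\top\phi=u_h+P_hV_{h+1}$ yields
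$$V_1^{\pi^s}(s)-V_1^{\hat\pi^s}(s)\le\sum_{h=2}^H\Delta_h,\qquad\Delta_h:=\mathbb E_{\rho_h}[\theta_h^\top\phi-V_h].\tag{3}$$

We track the squared widths of the safe policy and of the learner:
$$x_h=\mathbb E_{\rho_h}\min\{q_h,1\},\qquad y_h=\frac1n\sum_t\mathbb E_{s'\sim\rho_h}q_h(s',\alpha_t(s')),\qquad y_{H+1}=0.$$
Reveal the data backward in $h$. At each step, reveal the pooled successors before the fresh pairs.

**Step 1: Regression error.** Let $f$ be a vector-valued function on $\mathcal S$ with $\|f\|\le L$, determined by the data of later steps. Put
$$F=\sum_{s'}\mu_h(s')f(s')^\top,\qquad\hat F=\Lambda_h^{-1}\sum_i\phi_{h,i}f(s'_{h,i})^\top.$$
Then $\|F\|_{\rm op}\le L\sqrt d$ and
$$\hat F-F=\Lambda_h^{-1}\Big(\sum_i\phi_{h,i}\zeta_i^\top-F/d\Big),$$
where the $\zeta_i=f(s'_{h,i})-F^\top\phi_{h,i}$ are independent, centered, and of norm at most $2L$. We also have
$$\Lambda_h^{-1}\preceq dI,\qquad\sum_i\|\phi_{h,i}\|^2_{\Lambda_h^{-1}}\le d,\qquad\sum_i(v^\top\Lambda_h^{-1}\phi_{h,i})^2\le\|v\|^2_{\Lambda_h^{-1}}.$$
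By Lemma 5(1), each of the following therefore holds w.p. at least $1-2e^{-\iota}$:
$$\|\hat F-F\|_{\Lambda_h}\le L+2L\sqrt{2d\iota}\le4L\sqrt{d\iota}\qquad\text{for scalar }f,\tag{4}$$
$$\|(\hat F-F)^\top v\|\le4L\sqrt\iota\,\|v\|_{\Lambda_h^{-1}}\qquad\text{for a fixed }v.\tag{5}$$

**Step 2: The ellipsoids are valid.** We have $\theta_h-\hat\theta_h=e_h+T_h(\theta_{h+1}-\hat\theta_{h+1})$, where $e_h=\mu_h^\top V_{h+1}-T_h\theta_{h+1}$. Applying (4) to $f=V_{h+1}$ gives $|v^\top e_h|\le RH^{-1/2}\|v\|_{(\gamma\Lambda_h)^{-1}}$ for all $v$. Backward induction and Cauchy–Schwarz give
$$|v^\top(\theta_h-\hat\theta_h)|\le\frac R{\sqrt H}\Big(\|v\|_{(\gamma\Lambda_h)^{-1}}+\sqrt{H-h}\,\|T_h^\top v\|_{\Gamma_{h+1}}\Big)\le R\sqrt{\frac{H-h+1}H}\,\|v\|_{\Gamma_h}.$$
Hence $\theta_h\in\mathcal W_h$. This event is determined before the fresh step-$h$ pairs are revealed.

**Step 3: Propagation of widths.** Take $f=\Gamma_{h+1}^{1/2}\psi_{h+1}$. Since the learner uses only actions with $q_{h+1}\le1$, we have $\|f\|\le1$. Moreover, $q_h=\beta_h^2/\gamma+\|\hat F^\top\phi\|^2$, and Jensen's inequality gives $\mathbb E_{\rho_h}\|F^\top\phi\|^2\le y_{h+1}$.

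By Markov's inequality, w.p. at least $1-2e^{-\iota/2}$, the pairs whose features violate (5) have $\rho_h$-mass at most $e^{-\iota/2}$. At all other pairs, using $\gamma\le1/H$,
$$q_h\le\frac{\beta_h^2}\gamma+\Big(1+\frac1H\Big)\|F^\top\phi\|^2+16(1+H)\iota\beta_h^2\le\Big(1+\frac1H\Big)\|F^\top\phi\|^2+\frac{33\iota\beta_h^2}\gamma.$$
With $U_h=\mathbb E_{\rho_h}\min\{\beta_h^2/\gamma,1\}$, it follows that
$$x_h\le(1+1/H)y_{h+1}+33\iota U_h+e^{-\iota/2}.\tag{6}$$

**Step 4: Online feature matching.** Let $Y_t=(\theta_h-w_t)^\top g_t$, $G_t=\|g_t\|^2_{\Gamma_h}$, and $I_t=\mathbf 1\{G_t\le R^2\}$. Since $\theta_h,w_t\in\mathcal W_h$, we have $|Y_t|\le2R\sqrt{G_t}$. Put $Z_t=I_t(Y_t-G_t/2)$. Projection is nonexpansive, so
$$\|w_{t+1}-\theta_h\|^2_{\Gamma_h^{-1}}\le\|w_t-\theta_h\|^2_{\Gamma_h^{-1}}-2Z_t,$$
and $\sum Z_t\le R^2/2$. Also $|Z_t|\le\frac52RI_t\sqrt{G_t}\le\frac52R^2$. Lemma 4(2) with $L=5R^2$ gives
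$$\sum\mathbb E_t[I_tY_t]\le\tfrac74\sum\mathbb E_t[I_tG_t]+6R^2\iota.$$
When $I_t=0$, we have $Y_t\le2G_t$. Therefore
$$\sum\mathbb E_tY_t\le2\sum\mathbb E_tG_t+6R^2\iota.\tag{7}$$

Write $\bar q_t=\|\bar\phi(\tilde s_t,\tilde a_t)\|^2_{\Gamma_h}$ and $q'_t=q_h(\tilde s_t,\alpha_t(\tilde s_t))$. The vector $\bar\phi(\tilde s_t,\tilde a_t)$ is the feature of an allowed action, so the choice of $\alpha_t$ gives $w_t^\top g_t\le\eta_h(\bar q_t-q_t')$. In addition, $G_t\le2\bar q_t+2q_t'$. Combining these facts with (7),
$$\mathbb E_{\rho_h}[\theta_h^\top\bar\phi-V_h]=\frac1n\sum_t\mathbb E_t[\theta_h^\top g_t]\le(\eta_h+4)\mathbb E_{\rho_h}[q_h\mathbf 1\{q_h\le1\}]-(\eta_h-4)y_h+\frac{6R^2\iota}n.$$
Replacing $\bar\phi$ by $\phi$ adds at most $H\rho_h(q_h>1)$, and $H\le\eta_h+4$. Thus
$$\Delta_h\le(\eta_h+4)x_h-(\eta_h-4)y_h+6R^2\iota/n.\tag{8}$$

**Step 5: Summation.** The penalties satisfy $8\le\eta_h+4\le25H$ for $h\le H$, and
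$$(1+1/H)(\eta_h+4)=\eta_{h+1}-4.$$
Substitute (6) into (8) and sum over $h$. The terms in $y_h$ telescope to $-(\eta_2-4)y_2\le0$, leaving
$$\sum_h\Delta_h\le825H\iota\,U(s)+25H^2e^{-\iota/2}+6HR^2\iota/n.$$
With (3) and the value of $R$, this is the claim. Each $h$ contributes failure probability at most $3e^{-\iota}+2e^{-\iota/2}\le5e^{-\iota/2}$. ∎

### D.3 Proof of Theorem 5

By Theorem 1, Step 1 is safe and $V_1^{\pi^s}(s)\ge b+\xi/2$. So all sweeps are safe. Conditioning further on the pooled pairs gives the hypotheses of Lemma 3. By Lemma 2 and the choices of $\varepsilon$, $n_2$, and $\iota$, each of the three terms in Lemma 3 is at most $\xi/12$. Hence $V_1^{\hat\pi^s}(s)\ge b+\xi/4$.

The number of sweeps is
$$Mn_2+\widetilde O(M+DB/\varepsilon)=\widetilde O\Big(M+\frac{M\gamma dH^4}\xi+\frac{DdH^2}{\gamma\xi}\Big)=\widetilde O\Big(M+\frac{dH^3\sqrt{DM}}\xi\Big).$$
Multiplying by $H$ and adding the count in Theorem 1 bounds $N$. The failure probability is at most $(5K+1)e^{-\iota}+5HMe^{-\iota/2}\le11HKe^{-\iota/2}\le\delta$. ∎

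### D.4 Unrestricted Initial States

This bound uses only standard tools. On adaptively collected trajectories, pessimistic value iteration [23, Lemmas 5.1–5.2] returns $\hat Q_h$ and $\hat V_h=\max_a\hat Q_h$ such that, w.p. at least $1-\delta/(2K)$,
$$0\le u_h+P_h\hat V_{h+1}-\hat Q_h\le C\beta_h,\qquad C=\widetilde O(dH).$$
Here $\beta_h$ uses ridge parameter $1$. The greedy policy then has value at least $\hat V_1$, and $\hat V_1\ge V_1^{\pi^{\rm sf}}-C\,\mathbb E_{\pi^{\rm sf}}\sum_h\beta_h$.

Deploy $\pi^{\rm sf}$ when $\hat V_1(s^{(k)})<b$, and act greedily otherwise. Every deployment has $\mathbb E\sum_h\beta_h^2\ge\xi^2/(C^2H)$. By Lemmas 4(1) and 6(1), these expectations sum to $O(dH\iota)$. Hence $N=\widetilde O(d^3H^4\xi^{-2})$.

## E Proofs of the Lower Bounds

The actions are $a\in\{\pm1\}$. There are two absorbing states $\oplus$ and $\ominus$, each with its own feature coordinate. Wherever the action is irrelevant, $\pi^{\rm sf}$ suggests $+1$. Unused coordinates are zero.

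### E.1 A Change-of-Measure Lemma

For Theorems 2 and 4, action $a$ at an initial state $s$ leads to $\oplus$ w.p. $\frac12+e(s,a)$, and to $\ominus$ otherwise. The utility is $1$ at $\oplus$ and $0$ elsewhere. A policy therefore has value $H_0(\frac12+\mathbb Ee)$, where $H_0=H-1$.

**Lemma 8.** Let three instances, indexed by $0$ and $\sigma\in\{\pm1\}$, agree in everything known to the agent. Let $\mathbb P_0$ and $\mathbb P_\sigma$ be the laws of the first $K_0$ episodes, including the agent's randomness. Fix an initial state $s$. Suppose that, for both signs, $\mathrm{KL}(\mathbb P_0\|\mathbb P_\sigma)\le1/32$, and every policy whose mean action $\bar a$ at $s$ has $\sigma\bar a\le0$ is unsafe in instance $\sigma$. Then, with $\mathbb P_0$-probability at least $1/2$, all of these episodes that start at $s$ are deployments.

*Proof.* Let $E_\sigma$ be the event that one of these episodes is autonomous and has $\sigma\bar a\le0$. Safety gives $\mathbb P_\sigma(E_\sigma)\le1/8$, so Pinsker's inequality gives $\mathbb P_0(E_\sigma)\le1/4$. Any autonomous episode at $s$ implies $E_+\cup E_-$. ∎

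In our instances, only the first suggestion and the first transition of an episode contribute to the divergence. We use the chain rule and the bound
$$\mathrm{KL}(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(p'))\le\frac{(p-p')^2}{p'(1-p')}\le10(p-p')^2\qquad\text{for }p'\in[\tfrac18,\tfrac78].\tag{9}$$

### E.2 Proof of Theorem 2

Let $\ell=\min\{M,\lfloor(d-3)/2\rfloor\}\ge D/6$. We need unit vectors $v_1,\dots,v_M\in\mathbb R^\ell$ with
$$|v_i^\top v_j|\le\tfrac12\quad(i\ne j),\qquad\sum_i(v_i^\top v_j)^2\le2M/\ell.$$
If $\ell=M$, take an orthonormal basis. Otherwise $\ell\ge16\ln M$, and we take $M$ vectors from $\lceil M/\ell\rceil$ independent uniformly random orthonormal bases. The second property is then automatic. By the spherical cap bound, each pair violates the first w.p. at most $2e^{-\ell/8}$, so a union bound gives existence.

Give the initial state $s^i$ the features $\phi(s^i,a)=3^{-1/2}(1,av_i,v_i,0,0)$. Set
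$$g=\frac{4\xi}{H_0},\qquad\zeta=g\sqrt{M/\ell},\qquad\Delta=\frac g{\sqrt\zeta},\qquad n=\Big\lfloor\frac1{2700\zeta}\Big\rfloor,\qquad b=H_0\Big(\frac12-\frac{3g}4\Big).$$
The hypothesis on $\xi$ gives $\zeta\le1/2700$. Hence $n\ge1$, and both $\Delta$ and $g/\Delta$ are at most $\sqrt\zeta\le1/50$. Each initial state occurs $n$ times in the first $K_0=nM$ episodes. Consider the following instances.

- In instance $0$, $e\equiv0$ and $\pi^{\rm sf}$ is uniform at every initial state.
- In instance $(j,\sigma)$, $e(s^i,a)=(v_i^\top v_j)(\sigma\Delta a-g)$. The safe policy has mean action $\sigma g/\Delta$ at $s^j$ and is uniform at the other initial states.

These are linear MDPs. With $\chi=(\sigma\Delta v_j,-gv_j)$, or $\chi=0$ in instance $0$, take
$$\mu(\oplus)=(\sqrt3/2,\sqrt3\chi,1,0),\qquad\mu(\ominus)=(\sqrt3/2,-\sqrt3\chi,0,1).$$
Since $\|\chi\|\le1/2$, we have $\|\mu^\top V\|^2\le5\le d$ whenever $\|V\|_\infty\le1$.

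In every instance, $\pi^{\rm sf}$ has $\mathbb Ee\ge-g/2$ at every initial state, which is Assumption 1. In instance $(j,\sigma)$, a policy with $\sigma\bar a\le0$ at $s^j$ has $\mathbb Ee\le-g$ and is unsafe. Finally, (9) gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_{j,\sigma})\le40n\Delta^2\sum_i(v_i^\top v_j)^2+\frac{5ng^2}{2\Delta^2}\le83n\zeta\le\frac1{32}.$$
Applying Lemma 8 to each $j$ yields $\mathbb E_0N\ge nM/2=\Omega(H\sqrt{DM}/\xi)$. ∎

### E.3 Proof of Theorem 3

Let $\ell=\lfloor(d-3)/2\rfloor$, $L=\lfloor(H-1)/2\rfloor$, $J=\ell L$, $H_1=H-L-1\ge H/3$, and $p=8\xi/(H_1J)$. The states are the initial state $s$, decision states $o_1,\dots,o_\ell$, and $\oplus,\ominus$. Use one-hot features for $s$, for each pair $(o_i,a)$, and for the absorbing states.

At step $h\le L$, state $s$ moves to each $o_i$ w.p. $p/(1-(h-1)\ell p)$ and otherwise stays. At step $L+1$, it moves to $\oplus$. Thus each of the $J$ sites $(h,o_i)$ with $2\le h\le L+1$ is reached w.p. $p$ under every policy.

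At each site, one action leads to $\oplus$ and the other to $\ominus$. Choose the good actions independently and uniformly, and let $\pi^{\rm sf}$ take them. The utility is $1$ at $\oplus$ from step $L+2$ onward, and $0$ otherwise. Set $b=H_1-\xi$, so that Assumption 1 holds.

Consider the first $K_0=\lfloor1/(8p)\rfloor$ episodes. By Markov's inequality, w.p. at least $3/4$, at least $J/2$ sites remain unvisited. Given the record of these episodes, the good actions at the unvisited sites are still independent and uniform.

Let $E$ be the event that one of the episodes is autonomous, and consider the policy used in the first such episode. Flipping all unobserved good actions shows that, with conditional probability at least $1/2$, its error probabilities at the unvisited sites sum to at least half their number. If there are at least $J/2$ such sites, it loses at least $H_1pJ/4=2\xi$ and is unsafe. Hence
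$$\tfrac18\ge\tfrac12\big(\mathbb P(E)-\tfrac14\big),$$
so $\mathbb P(E)\le1/2$. Some choice of good actions therefore has $\mathbb EN\ge K_0/2=\Omega(dH^2/\xi)$. ∎

### E.4 Proof of Theorem 4

Use one initial state and one-hot features. In instance $0$, the safe policy is uniform.

*Two constraints.* Require the expected time in each of $\oplus$ and $\ominus$ to be at least $H_0/2-\xi$. With $g=2\xi/H_0$, safety means $|\mathbb Ee|\le g/2$. Instance $0$ has $e=a/4$. Instance $\sigma$ has $e=a/4-\sigma g$, and its safe policy has mean action $4\sigma g$. All three safe policies have $\mathbb Ee=0$, and hence margin $\xi$. In instance $\sigma$, the condition $\sigma\bar a\le0$ gives $|\mathbb Ee|\ge g$, which is unsafe.

*Unknown margin.* Let $g=\xi/H_0$ and $b=H_0(\frac12-g)$. Instance $0$ has $e\equiv0$ and margin $\xi$. Instance $\sigma$ has $e=\sigma ga-g-g^2/2$. Its safe policy has mean action $\sigma g$ and margin $H_0g^2/2>0$. The condition $\sigma\bar a\le0$ gives $\mathbb Ee<-g$, which is unsafe.

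In both cases, (9) bounds the divergence by $50g^2$ per episode. Lemma 8 with $K_0=\lfloor1/(1600g^2)\rfloor$ gives $\mathbb E_0N\ge K_0/2=\Omega(H^2/\xi^2)$. ∎

## F A Counterexample for the Implicit Deployment Trigger

This section uses the notation of [1]. Their algorithm OPSE-LCMDP deploys $\pi^{\rm sf}$ only when the softmax policy with multiplier $C_\lambda$ fails the pessimistic constraint. Their bound on the set $\mathcal U$ of unconfident episodes, however, treats every episode in $\mathcal U$ as a deployment.

**Proposition 1.** Suppose that $C_\lambda\ge8H_\kappa^2(B_\dagger+1)/\xi$, $C_u\ge1$, and $\kappa\le1/\ln(4K)$, as holds for the prescribed parameters when $K$ is large. On some three-state CMDP with $H=2$ and $\xi=1/2$, w.p. at least $1/2$, OPSE-LCMDP has $|\mathcal U|=K$ and regret at least $K-1/2$.

*Proof.* Use one-hot features and $b=1/2$. At the initial state, action $0$ gives utility $\frac12+\frac1{4K}$ and no reward, and leads to a state that gives neither. Action $1$ gives nothing and leads to a state with utility and reward $1$. The safe policy takes action $1$.

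Until action $1$ has been tried, the pessimistic utilities of the two actions are exactly $\frac12+\frac1{4K}$ and $0$. At $\lambda=C_\lambda$, the softmax logits favor action $0$ by at least
$$(C_\lambda/2-2B_\dagger-H_\kappa)/\kappa\ge1/\kappa.$$
Action $1$ then has probability at most $1/(4K)$. The pessimistic constraint holds, so $\pi^{\rm sf}$ is not deployed.

The selected policy also satisfies the pessimistic constraint, so it takes action $1$ w.p. at most $1/(2K)$. Therefore, w.p. at least $1/2$, action $1$ is never tried. On that event, its bonus stays at $1>\xi/(4C_u)$, and every episode has regret at least $1-1/(2K)$. ∎

The safety guarantee of [1] is unaffected. To restore the bound on $|\mathcal U|$, run the safe policy in the first $K_0$ episodes, where $K_0=\widetilde O(d^3H^4\xi^{-2})$ exceeds that bound. Their counting argument is valid on these episodes. Bonuses never increase, so $\mathcal U$ is an initial segment and must end before $K_0$.
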